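\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Stochastic Rounding Variance and Probabilistic Bounds:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stochastic rounding to a neighboring floating-point number with unbiased probabilities (SR-nearness), and in the absence of underflow and overflow, the inner product and Horner's rule return the exact result in expectation. El Arar, Sohier, de Oliveira Castro and Petit bounded the variances of these two algorithms and deduced probabilistic error bounds. Their proof expands the result into products of rounding errors and estimates the moments of these products.

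We prove their bounds, under the same assumptions, by an induction of a few lines on the computed values themselves. It needs no expansion, no independence and no earlier result on rounding errors. It applies to any fixed sequence of additions, subtractions and multiplications by nonrandom numbers, and it divides the variance bounds by at least four. The same induction, combined with Hoeffding's lemma, gives the Azuma--Hoeffding bounds for both algorithms with half the constant.
\end{abstract}

\section{Introduction}

Stochastic rounding (SR) replaces a real number by one of its two floating-point neighbors, drawn at random so that the mean is preserved. Rounding errors then tend to cancel. For a computation of size $n$ with unit roundoff $u$, the worst-case factor $nu$ can often be replaced, with high probability, by a factor close to $\sqrt n\,u$. Connolly, Higham and Mary~\cite{CHM} and Ipsen and Zhou~\cite{IZ} obtained results of this type from martingales and the Azuma--Hoeffding inequality.

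El Arar, Sohier, de Oliveira Castro and Petit~\cite{ESOP} approached the question through the variance. Put $\gamma_n(t)=(1+t)^n-1$. Their main result is that, under SR-nearness and barring underflow and overflow, the computed values of $y=\sum_{i=1}^na_ib_i$ and of $P(x)=\sum_{i=0}^na_ix^i$ by Horner's rule are unbiased and satisfy
\begin{equation}\label{eq:target}
V(\widehat y)\le\Big(\sum_{i=1}^n|a_ib_i|\Big)^2\gamma_n(u^2),
\qquad
V(\widehat P(x))\le\Big(\sum_{i=0}^n|a_ix^i|\Big)^2\gamma_{2n}(u^2).
\end{equation}
The Bienaym\'e--Chebyshev inequality turns these estimates into error bounds that remain informative when $nu$ is large, provided $nu^2$ is small. To prove~\eqref{eq:target}, they write each output as a combination of products $\prod_{k\in K}(1+\delta_k)$ of relative errors and identify the index sets $K$. They then import two lemmas from~\cite{CHM}, establish a covariance estimate for such products, and sum the standard deviations. Later variance analyses, such as~\cite{ESOP2,EFFM,BLH}, go through the same products.

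The purpose of this note is to show that the products can be dispensed with. If a random number has mean at most $S$ in absolute value, rounding it multiplies the quantity ``variance plus $S^2$'' by at most $1+u^2/4$. Following this through the algorithm is the whole proof. The contributions, all under the assumptions above, are as follows.
\begin{enumerate}
\item Lemma~\ref{lem:main} bounds the variance of any computation made of additions, subtractions and multiplications by nonrandom numbers. The bounds~\eqref{eq:target} are two instances, obtained with $u^2/4$ in place of $u^2$. The constant $1/4$ is optimal for the binary inner product.
\item The same induction gives the exponential tail bound for Horner's rule in~\cite[Section~4.1.2]{ESOP}, and its inner product counterpart from~\cite{IZ}, with an extra factor $1/2$. No martingale has to be constructed.
\end{enumerate}

The ingredients have precedents. The estimate $u^2/4$ for a single rounding is in~\cite[Section~3]{ESOP}, where it is relaxed to $u^2$. The closest second-moment argument is that of Sao et al.~\cite[Theorem~2.2 and Corollary~2.3]{Sao}. They use the orthogonality of a new rounding error to the inherited one to obtain an exact recurrence on summation trees, and they unroll it in a model with local variance proportional to the squared operand. Their recurrence rests on the independence of disjoint subtrees. Orthogonality of rounding errors is also used in~\cite{FloatLib}. Induction over a computation graph, carrying a length and a condition number, appears in de Oliveira Castro et al.~\cite{OEPS}. There it serves to build a martingale and bound its increments, and it also covers some products of two computed values, which we do not treat. Shi~\cite{Shi} propagates sub-Gaussian bounds through tensor programs. What we add is an induction hypothesis that reproduces itself in one step, so that there is nothing to expand, unroll or construct.

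Section~\ref{sec:def} fixes the model. Section~\ref{sec:var} proves the variance bounds, Section~\ref{sec:prob} derives the probabilistic bounds, and Section~\ref{sec:analysis} compares them with those of~\cite{ESOP}.

\section{Notations and definitions}\label{sec:def}

\subsection{Notation}
We write $E(X)$, $V(X)$ and $\sigma(X)$ for the mean, variance and standard deviation of $X$. All random variables below take finitely many values. Since $\sigma(X)$ is the $L^2$ norm of $X-E(X)$, we have
\begin{equation}\label{eq:triangle}
\sigma(cX+c'X')\le|c|\,\sigma(X)+|c'|\,\sigma(X')
\end{equation}
for real $c,c'$, whatever the dependence between $X$ and $X'$.

\subsection{Floating-point background}
Fix a base $\beta\ge2$ and a precision $p\ge1$, and set
\[
u=\beta^{1-p},\qquad v=u^2/4.
\]
The set $\mathcal F$ consists of $0$ and the numbers $\pm m\beta^{e-p}$, with $m,e$ integers and $\beta^{p-1}\le m<\beta^p$. The exponent is unrestricted: as in~\cite{ESOP}, underflow and overflow are ignored. A real $x\notin\mathcal F$ lies between two consecutive elements $\lfloor x\rfloor<\lceil x\rceil$ of $\mathcal F$. If $\beta^{e-1}\le|x|<\beta^e$, then
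\begin{equation}\label{eq:gap}
\lceil x\rceil-\lfloor x\rfloor=\beta^{e-p}\le u|x|.
\end{equation}

\subsection{Stochastic rounding definition}
SR-nearness leaves the elements of $\mathcal F$ unchanged. For $x\notin\mathcal F$, let $d_-=x-\lfloor x\rfloor$ and $d_+=\lceil x\rceil-x$. Then $\fl(x)=\lceil x\rceil$ with probability $d_-/(d_-+d_+)$, and $\fl(x)=\lfloor x\rfloor$ otherwise. Each rounding uses a fresh random draw.

The error $\fl(x)-x$ thus has mean $0$ and second moment $d_-d_+\le(d_-+d_+)^2/4\le vx^2$. Hence, if $X$ is a function of the earlier draws,
\begin{equation}\label{eq:one}
E[\fl(X)-X\mid X]=0,\qquad E[(\fl(X)-X)^2\mid X]\le vX^2.
\end{equation}

\section{The variance of the error for stochastic rounding}\label{sec:var}

\begin{definition}
A \emph{linear computation} is a fixed finite sequence of values. Each value $z$ is either a nonrandom input, or is formed as $z=cw+c'w'$ from two earlier values $w,w'$, possibly the same, and nonrandom real numbers $c,c'$. Each entry $z$ of the sequence has a \emph{computed value} $\widehat z$, a \emph{majorant} $\bar z$ and a \emph{height}:
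\[
\begin{array}{l|c|c|c}
 &\widehat z&\bar z&\text{height}\\ \hline
z\text{ an input}&z&|z|&0\\
z=cw+c'w'&\fl(c\widehat w+c'\widehat w')&|c|\bar w+|c'|\bar w'&1+\text{the larger height of }w,w'
\end{array}
\]
\end{definition}

Addition and subtraction correspond to $c=1$, $c'=\pm1$, and multiplication by $c$ to $w'=w$, $c'=0$. The majorant is what the algorithm returns in exact arithmetic when all signs are removed, so $|z|\le\bar z$.

\begin{lemma}\label{lem:main}
Under SR-nearness, every value $z$ of height at most $h$ in a linear computation satisfies
\[
E(\widehat z)=z\qquad\text{and}\qquad V(\widehat z)\le\bar z^{\,2}\,\gamma_h(v).
\]
\end{lemma}

\begin{proof}
We use induction on $h$. The claim is clear for inputs. Otherwise $\widehat z=\fl(X)$ with $X=c\widehat w+c'\widehat w'$, where $w$ and $w'$ have height at most $h-1$. The induction hypothesis and~\eqref{eq:triangle} give
\[
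E(X)=z,\qquad V(X)\le\bar z^{\,2}\,\gamma_{h-1}(v).
\]
By~\eqref{eq:one}, the error $\widehat z-X$ has mean zero, is uncorrelated with $X$, and has second moment at most $vE(X^2)=v\,(V(X)+z^2)$. Therefore $E(\widehat z)=z$ and
\[
V(\widehat z)+\bar z^{\,2}\le(1+v)\big(V(X)+\bar z^{\,2}\big)\le(1+v)^h\,\bar z^{\,2}.\qedhere
\]
\end{proof}

\subsection{Inner product}
The inner product $y=\sum_{i=1}^na_ib_i$ is evaluated by $s_1=a_1b_1$ and $s_i=s_{i-1}+a_ib_i$, with every product and every sum rounded.

\begin{theorem}\label{thm:ip}
Under SR-nearness, $E(\widehat y)=y$ and
\[
V(\widehat y)\le\Big(\sum_{i=1}^n|a_ib_i|\Big)^2\gamma_n(u^2/4).
\]
\end{theorem}

\begin{proof}
Each product has height $1$, so $s_i$ has height $i$ and majorant $\sum_{j\le i}|a_jb_j|$. Apply Lemma~\ref{lem:main} to $y=s_n$.
\end{proof}

\subsection{Horner algorithm}
The polynomial $P(x)=\sum_{i=0}^na_ix^i$ is evaluated by $r_0=a_n$ and
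\[
r_{2k-1}=x\,r_{2k-2},\qquad r_{2k}=r_{2k-1}+a_{n-k}\qquad(1\le k\le n),
\]
again with every operation rounded.

\begin{theorem}\label{thm:horner}
Under SR-nearness, $E(\widehat P(x))=P(x)$ and
\[
V(\widehat P(x))\le\Big(\sum_{i=0}^n|a_ix^i|\Big)^2\gamma_{2n}(u^2/4).
\]
\end{theorem}

\begin{proof}
The value $P(x)=r_{2n}$ has height $2n$. Its majorant is Horner's rule applied to the $|a_i|$ at $|x|$, namely $\sum_i|a_ix^i|$. Apply Lemma~\ref{lem:main}.
\end{proof}

This completes the proof of~\eqref{eq:target}. When the exact result $z$ is nonzero, the condition number is $\mathcal K_1=\bar z/|z|$, and the factor $\bar z^{\,2}$ is written $z^2\mathcal K_1^2$ in~\cite{ESOP}.

\begin{remark}
We have not used the lemma on error products~\cite[Lemma~3.1]{ESOP}. For completeness we record a condensed form of its proof, which also removes its hypothesis on the order of the indices. Let $\delta_1,\delta_2,\dots$ be the relative errors of successive SR-nearness operations, with $\delta_k=0$ when the number being rounded is $0$. For a finite set $K$ of indices let $\psi_K=\prod_{k\in K}(1+\delta_k)$. Then
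\[
E(\psi_K)=1,\qquad 0\le\Cov(\psi_K,\psi_{K'})\le\gamma_{|K\cap K'|}(v).
\]
Indeed, multiply the factors of $\psi_K\psi_{K'}$ in increasing order of index. The partial products are nonnegative because $|\delta_k|\le u\le1$. Given the earlier draws, $1+\delta_k$ has mean $1$ and $(1+\delta_k)^2$ has mean in $[1,1+v]$. Thus $1\le E(\psi_K\psi_{K'})\le(1+v)^{|K\cap K'|}$. Taking $K'=\emptyset$ gives the mean, and the covariance bound follows. Taking $K'=K$ gives $V(\psi_K)\le\gamma_{|K|}(v)$.
\end{remark}

\section{Probabilistic bounds of the error for stochastic rounding}\label{sec:prob}

\subsection{Hoeffding method}
This subsection is not needed for the variance method. It shows that the martingale bound of~\cite{ESOP} follows from the same induction when $\sigma$ is replaced by another seminorm. We use one classical inequality.

\begin{lemma}[Hoeffding~\cite{Hoeffding}]\label{lem:hoeffding}
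If $Y$ takes its values in an interval of length $\ell$, then $E(e^{t(Y-E(Y))})\le e^{t^2\ell^2/8}$ for all real $t$.
\end{lemma}

Let $\tau(X)$ be the least $a\ge0$ such that $E(e^{t(X-E(X))})\le e^{t^2a^2/2}$ for all real $t$. This is the usual sub-Gaussian seminorm~\cite{BK}, and it satisfies~\eqref{eq:triangle}. Homogeneity is clear. For centered $X,Y$ and any $a>\tau(X)$, $b>\tau(Y)$, H\"older's inequality gives
\[
E(e^{t(X+Y)})\le E\big(e^{t(a+b)X/a}\big)^{\frac a{a+b}}\,E\big(e^{t(a+b)Y/b}\big)^{\frac b{a+b}}\le e^{t^2(a+b)^2/2},
\]
so $\tau(X+Y)\le\tau(X)+\tau(Y)$.

\begin{theorem}\label{thm:tail}
Under SR-nearness, let $z$ be a value of height at most $h$ in a linear computation, and let $0<\lambda<1$. With probability at least $1-\lambda$,
\[
|\widehat z-z|\le\tfrac12\,\bar z\,\sqrt{u\gamma_{2h}(u)}\,\sqrt{\ln(2/\lambda)}.
\]
\end{theorem}

\begin{proof}
We show by induction on $h$ that
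\[
|\widehat z|\le(1+u)^h\,\bar z\qquad\text{and}\qquad\tau(\widehat z)^2\le T:=\tfrac18u\,\bar z^{\,2}\,\gamma_{2h}(u).
\]
This is clear for inputs. Otherwise write $\widehat z=\fl(X)$ as in Lemma~\ref{lem:main}. The induction hypothesis and the triangle inequalities for $|\cdot|$ and $\tau$ give
\[
|X|\le(1+u)^{h-1}\bar z,\qquad\tau(X)^2\le\tfrac18u\,\bar z^{\,2}\,\gamma_{2h-2}(u).
\]
The first claim follows from $|\widehat z|\le(1+u)|X|$. Given $X$, the variable $\widehat z$ has mean $X$ and, by~\eqref{eq:gap}, lies in an interval of length at most $\ell=u(1+u)^{h-1}\bar z$. Lemma~\ref{lem:hoeffding}, applied conditionally on $X$, yields $E(e^{t(\widehat z-z)})\le e^{t^2\ell^2/8}E(e^{t(X-z)})$. Since $E(\widehat z)=E(X)=z$, we get
\[
\tau(\widehat z)^2\le\tau(X)^2+\tfrac14\ell^2\le\tfrac18u\,\bar z^{\,2}\big(\gamma_{2h-2}(u)+2u(1+u)^{2h-2}\big)\le T,
\]
which completes the induction.

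If $T=0$, then $h=0$ or $\bar z=0$, and $\widehat z=z$. Otherwise the stated bound equals $A=\sqrt{2T\ln(2/\lambda)}$. Markov's inequality for $e^{t(\widehat z-z)}$ with $t=\pm A/T$ gives $\mathbb P(|\widehat z-z|\ge A)\le2e^{-A^2/(2T)}=\lambda$.
\end{proof}

\subsection{Bienaym\'e--Chebyshev method}

\begin{theorem}\label{thm:bc}
Under SR-nearness, let $z$ be a value of height at most $h$ in a linear computation, and let $0<\lambda<1$. With probability at least $1-\lambda$,
\[
|\widehat z-z|\le\bar z\,\sqrt{\gamma_h(u^2/4)/\lambda}.
\]
\end{theorem}

\begin{proof}
The Bienaym\'e--Chebyshev inequality gives $|\widehat z-E(\widehat z)|\le\sqrt{V(\widehat z)/\lambda}$ with probability at least $1-\lambda$. Apply Lemma~\ref{lem:main}.
\end{proof}

\section{Bounds analysis}\label{sec:analysis}

\subsection{Comparison with the earlier bounds}
Take $h=n$ for the inner product and $h=2n$ for Horner's rule, and suppose that the exact result $z$ is nonzero. The table lists the bounds. The last two rows each hold with probability at least $1-\lambda$.
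\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
\text{Quantity}&\text{As stated in~\cite{ESOP}}&\text{Proved here}\\ \hline
V(\widehat z)/z^2&\mathcal K_1^2\,\gamma_h(u^2)&\mathcal K_1^2\,\gamma_h(u^2/4)\\
|\widehat z-z|/|z|\text{, Chebyshev}&\mathcal K_1\sqrt{\gamma_h(u^2)/\lambda}&\mathcal K_1\sqrt{\gamma_h(u^2/4)/\lambda}\\
|\widehat z-z|/|z|\text{, Hoeffding}&\mathcal K_1\sqrt{u\gamma_{2h}(u)\ln(2/\lambda)}&\tfrac12\mathcal K_1\sqrt{u\gamma_{2h}(u)\ln(2/\lambda)}
\end{array}
\]
The binomial expansion gives $\gamma_h(u^2/4)\le\frac14\gamma_h(u^2)$ term by term. Thus the variance bounds are divided by at least $4$ and the error bounds by at least $2$, with no restriction on $n$, $u$ or $\lambda$.

The brevity of the proofs does not depend on this gain. Suppose only that the relative errors satisfy $|\delta_k|\le u$ and $E[\delta_k\mid\delta_1,\dots,\delta_{k-1}]=0$, which are the properties used in~\cite{ESOP}. Then~\eqref{eq:one} holds with $v=u^2$, and the length $\ell$ in Theorem~\ref{thm:tail} is doubled. The same proofs give exactly the middle column.

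\subsection{Sharpness of the variance bound}
Let $\beta=2$ and $(n-1)u\le1$. Take $a_1=1$, $a_2=\dots=a_n=u/2$, and all $b_i=1$. The products are exact, and each addition falls midway between two consecutive floating-point numbers of $[1,2]$. It therefore increases the computed sum by $0$ or $u$ according to a fresh fair coin, and $V(\widehat y)=(n-1)u^2/4$. Theorem~\ref{thm:ip} gives the bound $(1+(n-1)u/2)^2\gamma_n(u^2/4)$. The ratio of the two tends to $1$ as $n\to\infty$ and $nu\to0$. Hence $u^2/4$ cannot be replaced in that theorem by a smaller constant multiple of $u^2$.

\section{Conclusion}

The variance bounds for the inner product and Horner's rule under SR-nearness follow from two facts: the standard deviation obeys the triangle inequality, and one rounding multiplies $V+\bar z^{\,2}$ by at most $1+u^2/4$. An algorithm enters only through its height and its majorant. The same induction with the sub-Gaussian seminorm gives the exponential bounds. The argument is limited to linear computations, since a product of two computed values that share a rounding error can be biased.

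\end{document}
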